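\documentclass[aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight limits on the time saved by avalanches in lexicon learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who assumes that different words have different meanings can use each newly learned word to reinterpret earlier episodes, setting off avalanches of inference. We determine how much time this can save over a learner who reconsiders a word only on hearing it again. We work in the model of cross-situational learning where $W$ words arrive as Poisson processes, every meaning has a word, and the intended meaning is always among those inferred. Up to constant factors, the largest possible speed-up is $W/\ln W$ for unrestricted contexts, $\ln C$ when the speaker names a uniformly chosen member of a scene of at most $C+1$ meanings, and $\ln\ln W$ when confounders are generated without regard to the word. Meanings may be arbitrarily correlated within an episode. In the second setting the limit binds \emph{every} learning algorithm, and is attained with Zipf word frequencies. In the third, Zipf frequencies reduce it to a constant. The main tool for the third setting is an inequality for longest paths in directed graphs whose vertices draw their out-neighborhoods independently from a common distribution.
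\end{abstract}

\maketitle

%: Intro

A child who hears a new word in the presence of a cup and a whisk can work out what it means, provided she already knows the word for cup \cite{Markman88}. If she learns ``cup'' only a week later, the same inference is open to her, but she must now revisit a word that nobody has just said. Experiments suggest that learners retain little of past ambiguous episodes \cite{Medina11,Trueswell13}, so such hindsight cannot be taken for granted. Here we establish how much it can be worth.

The setting is \emph{cross-situational learning}, in which candidate meanings are discarded when they fail to accompany a word \cite{Siskind96}. This is quick when confounding meanings are evenly distributed \cite{BSS10}, and can be very slow otherwise \cite{Vogt12}. Reisenauer, Smith and Blythe \cite{RSB13} found that \emph{mutual exclusivity} can remove the slowdown, so that a lexicon is acquired about as soon as each word has been heard. Their learner applies the constraint retroactively and without limit: one learned word may resolve a second, which resolves a third, all in the same instant. They closed by asking how far real learners can do this. Later work has treated infinitely many meanings \cite{BSS16} and decaying memories \cite{HB18}, and has fitted a model with inferences about absent words to experiments \cite{TF13}. We know of no earlier bound on what is lost without the avalanches.

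We find the worst-case loss, to within constant factors, in three classes of learning environment. In each case an upper bound for the whole class is matched by an explicit construction. The bounds show that the fast learning of \cite{RSB13} can often be approached by a much simpler learner, and the constructions show where this stops being true. For instance, with Zipf word frequencies and an unbiased speaker, avalanches can deliver the shortest possible learning time while their absence costs a factor of order $\ln W$.

%: Model definition

Our model is the interacting one of \cite{RSB13}, with general contexts. There are $W$ words and $W$ meanings, and word $i$ has meaning $i$. It is uttered as a Poisson process of rate $\phi_i>0$. On each occasion the learner infers the target together with a set of confounders, the \emph{context}. The context sequences of different words are independent of one another and of the utterance times. A choice of rates and context distributions is a \emph{world}. The world is \emph{memoryless} if each word's successive contexts are independent and identically distributed.

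The \emph{candidate graph} $G_t$ has an edge $i\to j$, for $j\ne i$, if meaning $j$ has accompanied every utterance of word $i$ up to time $t$. An unheard word points to all others. Let $\tau_0$ be the time at which every word has been heard. The \emph{retroactive} learner finishes at the first time $\tau_R\ge\tau_0$ at which $G_t$ is acyclic, that is, has no directed loop \cite{RSB13}.

The \emph{prospective} learner keeps the same candidates, but thinks about a word only when it is uttered. It learns word $i$ at the first utterance of $i$ at which all of its remaining confounders belong to words already learned. It finishes at a time $\tau_P\ge\tau_R$.

Let $t_R(\epsilon)$ and $t_P(\epsilon)$ be the times by which the two learners have finished with probability $1-\epsilon$. We fix $0<\epsilon\le\frac14$ and, when $t_R(\epsilon)$ is finite, define the \emph{gain} from avalanches as
\begin{equation}
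\Gamma = t_P(2\epsilon)/t_R(\epsilon) \;.
\end{equation}
Constants implied by $O(\cdot)$ may depend on $\epsilon$, while $K$ and $c$ denote positive absolute constants. In a memoryless world, wiping the learner's memory cannot make any word be learned sooner, so
\begin{equation}
\label{restart}
\Pr(\tau_P>kt)\le\Pr(\tau_P>t)^k \;,\quad k=1,2,\ldots
\end{equation}
There, using $\epsilon$ for both learners would change $\Gamma$ by at most a factor of two.

We need two facts about exposure. First, if $\Pr(\tau_0\le T)=\prod_i(1-\e^{-\phi_iT})\ge\frac34$, then
\begin{equation}
\label{expo}
\sum_i \e^{-\phi_iT}\le\ln\tfrac43<0.29 \;,
\end{equation}
and in particular every $\phi_iT>1$. Second, for the Zipf rates $\phi_i=1/(\mu i)$ with $\mu=\sum_{i\le W}1/i$, we have $\tau_0/t_0\to1$ in probability as $W\to\infty$, where
\begin{equation}
t_0=\mu W\ln W \;.
\end{equation}
Indeed, on average at most $W^{-\delta}$ words are unheard at time $(1+\delta)t_0$. At time $(1-\delta)t_0$, each of the $\delta W/2$ rarest words is independently unheard with probability at least $W^{-(1-\delta)/(1-\delta/2)}\gg1/W$. The conclusion is unchanged if $o(W)$ words are ignored.

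%: Reduction to longest paths

Our approach is to bound the prospective learner's delay by a longest path. Give each word $i$ an independent exponential weight $\omega_i$ of rate $\phi_i$. For an acyclic graph $G$, let $D(G)$ be the largest total weight of the vertices on a directed path. Given the history up to a fixed time or stopping time $t$ at which $G_t$ is acyclic,
\begin{equation}
\label{delay}
\tau_P\le t+D(G_t)
\end{equation}
in the sense of stochastic domination.

To see this, list the words so that each follows its out-neighbors in $G_t$. Let $u_i$ be the first utterance of $i$ that comes after $t$ and after $u_j$ for all its out-neighbors $j$. By induction, word $i$ is learned by time $u_i$. The wait for $u_i$ begins at a time fixed by words earlier in the list, so these waits are independent exponentials. Taking them as the $\omega_i$ gives $\max_iu_i=t+D(G_t)$.

%: Unrestricted worlds

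Unrestricted worlds are now easily dealt with, and provide a baseline.

\smallskip
(R1) \emph{Every world with $W\ge2$ has $\Gamma=O(W/\ln W)$. This order is attained with Zipf rates and contexts of size at most one. However, in any fixed memoryless world where $\tau_R$ is almost surely finite, $t_P(\epsilon)/t_R(\epsilon)\to1$ as $\epsilon\to0$.}
\smallskip

For the bound, put $T=t_R(\epsilon)$. By (\ref{expo}), the $k$th smallest rate is at least $\ln(3k)/T$. Hence $D\le\sum_i\omega_i$, which has mean $O(TW/\ln W)$, and Markov's inequality applies. For the example, give word $1$ empty contexts and each other word $i$ the constant context $\{i-1\}$. Then $\tau_R=\tau_0$, whereas $\tau_P$ is distributed as $\sum_i\omega_i$, which concentrates around $\mu W^2/2$.

For the last claim, let $r_{ij}$ be the rate at which word $i$ occurs without meaning $j$. Let $\lambda>0$ be the smallest among the $\phi_i$ and the sums of $r_{ij}$ around loops. Then $\Pr(\tau_R>t)$ lies between $\e^{-\lambda t}$ and a fixed multiple of it. By (\ref{delay}) at $t=\tau_R$, the average $\langle\e^{s\tau_P}\rangle$ is finite for all $s<\lambda$. Both learning times are therefore asymptotic to $\lambda^{-1}\ln(1/\epsilon)$.

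The dynamical phase transition of \cite{RSB13} is defined in the limit $\epsilon\to0$, so it occurs at the same point without any avalanches. To detect their effect one must let the lexicon grow at fixed $\epsilon$. The chain just used is, however, tailored to the words. We turn to two classes of worlds in which contexts arise more naturally.

%: Blind worlds

Call a world \emph{blind} if every word receives an independent copy of one and the same random sequence of sets of meanings. If a set happens to contain the target, the two coincide. Any correlations within or between episodes are allowed. One example draws all contexts from a common background. Another gives each word a random pool from which its contexts are then sampled, with probabilities averaged over the pools. The resampled Zipf model of \cite{RSB13} takes this form if a word's target is not barred from its own pool. We write $\langle X;E\rangle$ for the average of $X$ times the indicator of an event $E$, and $x_+=\max(x,0)$.

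\smallskip
(R2) \emph{In a blind world with $W\ge16$, suppose that $\Pr(\tau_R\le T)\ge\frac34$. Then, for $0<\delta\le1$,}
\begin{multline}
\label{blind}
\big\langle[\tau_P-(1+\delta)T]_+\,;\,\tau_R\le T\big\rangle\\
\le\frac K\delta\min\Big\{T\ln\ln W,\ \frac{\ln W}{\phi_{\min}}\Big\}\;.
\end{multline}
\emph{Hence $\Gamma=O(\ln\ln W)$, and $\Gamma=O(1)$ for Zipf rates. For all large $W$, some blind world with contexts of size at most one has $\Gamma\ge c\ln\ln W$.}
\smallskip

Behind this lies a general fact about random graphs. Let $Y_1,\ldots,Y_n$ be independent subsets of $\{1,\ldots,n\}$ with \emph{any} common distribution. Draw an edge $i\to j$ for each $j\in Y_i\setminus\{i\}$, and give the vertices independent unit-rate exponential weights. We show in Appendix~\ref{app:a} that the resulting graph obeys
\begin{equation}
\label{ballot}
\big\langle D(G)\,;\,G\text{ acyclic}\big\rangle\le K(1+\ln n)\;.
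\end{equation}
Even a graph with no edges has $\langle D\rangle\ge\ln n$. Thus a distribution that produces much heavier paths must also produce loops. The situation differs from random graphs that are acyclic by construction (e.g.~\cite{BF}): here the absence of loops is the only information available, and nothing is assumed about degrees or correlations. Appendix~\ref{app:b} derives (R2) from (\ref{ballot}).

For Zipf rates, (\ref{blind}) and Markov's inequality give
\begin{equation}
\label{additive}
t_P(2\epsilon)\le(1+\delta)\,t_R(\epsilon)+Kt_0/(\delta\epsilon)\;.
\end{equation}
An extra term of order $t_0$ is really needed. Let the sampled set be $\{1,2\}$ with probability $a$ and empty otherwise, independently in each episode. This isolates the loop $(1,2)$ that governs the transition in \cite{RSB13}. The loop breaks at an exponential time $\tau_L$ of rate $3(1-a)/2\mu$, and $\tau_R=\max(\tau_0,\tau_L)$.

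Before $\tau_L$, the prospective learner acquires words only from empty contexts, of which there are at most $2\mu/3$ on average. It learns words $1$ and $2$ within a further mean time $O(\mu)$, and must then hear each remaining word once more. Choose $a$ so that $t_L=\langle\tau_L\rangle\ln(1/\epsilon)$ is a fixed multiple of $t_0$. Then, as $W\to\infty$,
\begin{equation}
\label{sum}
t_R(\epsilon)\sim\max(t_0,t_L)\;,\qquad t_P(\epsilon)\sim t_0+t_L\;.
\end{equation}
In this example the flat, maximally efficient plateau at fixed $\epsilon$ is a product of the avalanches, which halve the learning time at its edge.

%: Shared scenes

In a blind world, the context is unrelated to what is being talked about. The opposite view is that a scene comes first, and the speaker picks something in it to name. In a \emph{shared-scene} world, each set $S$ of meanings has a weight $\nu(S)\ge0$ and arises as a Poisson process of rate $|S|\nu(S)$. The speaker names a uniformly chosen member, and the others form the context. Thus $\phi_i=\sum_{S\ni i}\nu(S)$. The weights are arbitrary, so meanings may cluster, exclude one another or form hierarchies.

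Here we can compare the prospective learner with all possible competitors. We assign word forms to meanings by a uniformly random bijection, and allow the competitor to know $\nu$, store everything and guess.

\smallskip
(R3) \emph{Consider a shared-scene world with contexts of size at most $C$, where $C\ge1$. Suppose that, with probability at least $\frac34$, some algorithm has heard every word and identified the lexicon by time $T$. Then, for $k=1,2,\ldots$,}
\begin{equation}
\label{scene}
\Pr\big(\tau_P>kT\,[61+48\ln(C+1)]\big)\le2^{-k}\;.
\end{equation}
\emph{In particular $\Gamma=O(\ln(C+1))$, whatever the value of $W$. Conversely, for large $W$ and $(\ln W)^5\le C\le W$, there is such a world with exactly Zipf rates in which}
\begin{equation}
\label{sceneex}
\tau_R=\tau_0\quad\text{and}\quad\tau_P\ge10^{-3}\,t_0\ln C
\end{equation}
\emph{with probability tending to one as $W\to\infty$.}
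\smallskip

The proof is in Appendix~\ref{app:c}. Its basis is that a meaning which nearly always accompanies word $i$, yet can be told apart from meaning $i$, must be named more often than $i$. Frequencies therefore rise along long-lived paths, and the delay at each step is controlled by the relative rise. The example stacks layers of words, each accompanied by all more frequent layers. The prospective learner must wait for the slowest word in one layer before it can begin the next.

%: Discussion

In summary, the greatest possible gain from avalanches is of order $W/\ln W$, $\ln C$ or $\ln\ln W$, according to how contexts are generated. With Zipf frequencies it is bounded in blind worlds, but unbounded in shared-scene worlds. Whether hindsight matters thus depends on how confounders are related to the word being used. Layered scenes like those of Appendix~\ref{app:c} are a natural place to look for it experimentally.

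These are scaling laws. We have not optimized the constants, and the one in (\ref{ballot}) is too large to give useful numbers for a human lexicon. The examples concern the prospective rule defined above, and do not exclude faster learners that guess. It remains open whether the same laws hold when the target can be absent or candidates are forgotten.

\appendix

\section{Longest paths in the absence of loops}
\label{app:a}

Here we prove (\ref{ballot}). Call a vertex \emph{ready} once all its out-neighbors have been removed, and remove vertex $i$ a time $\omega_i$ after it becomes ready. Let $U_t$ be the set of vertices remaining at time $t$. If $G$ is acyclic, this set empties at time $D(G)$. So
\begin{equation}
\label{integral}
\langle D;G\text{ acyclic}\rangle=\int_0^\infty\!\Pr(U_t\ne\emptyset,\ G\text{ acyclic})\,\dd t\;.
\end{equation}
We will show that $G$ is unlikely to be acyclic unless some vertex has a good chance of being ready, and that this cannot go on for long.

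\emph{The state at time $t$.} Let ${\cal F}_t$ record $U_t$ and the pairs $(Y_j,\omega_j)$ of the removed vertices. It determines $U_s$ for $s\le t$. Take a fresh test pair $(Y,\omega)$, and write $\Pr_0$ and $\langle\cdot\rangle_0$ for probabilities and averages over this pair alone. Define three clocks, which ring at times
\begin{align}
\sigma&=\omega+\inf\{s:Y\cap U_s=\emptyset\}\;,\nonumber\\
\sigma_i&=\omega+\inf\{s:Y\cap U_s\subseteq\{i\}\}\;,\\
\sigma_*&=\omega+\inf\{s:|Y\cap U_s|\le1\}\;.\nonumber
\end{align}
Let $z(t)$, $z_i(t)$ and $z_*(t)$ be the $\Pr_0$-probabilities that these exceed $t$. They are determined by ${\cal F}_t$, are positive, nonincreasing and Lipschitz in $t$, and satisfy $z_*\le z_i\le z$. Since $\omega$ has unit rate, minus the derivative of each is the probability that its clock has started but not rung.

Given ${\cal F}_t$, the pairs $(Y_i,\omega_i)$ with $i\in U_t$ are independent, and pair $i$ has the law of $(Y,\omega)$ conditioned on $\sigma_i>t$. To check this, fix a set $U$ and run the process with the vertices of $U$ never removed. This run uses only data outside $U$. We have $U_t=U$ exactly when it removes all other vertices by time $t$ and, for each $i\in U$, the time $\sigma_i$ computed from this run and $(Y_i,\omega_i)$ exceeds $t$. These are separate conditions on the separate pairs.

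For $i\in U_t$, put
\begin{equation}
s_i={\Pr}_0(Y\cap U_t=\{i\})\;,\quad\gamma={\Pr}_0(Y\cap U_t\ne\emptyset)\;.
\end{equation}
The clocks $\sigma$ and $\sigma_i$ behave identically up to time $t$ unless $Y\cap U_t=\{i\}$. In that case $\sigma$ has not started and $\sigma_i=\sigma_*$. It follows that
\begin{equation}
\label{masses}
z-z_i\le s_i\;,\qquad\sum_{i\in U_t}s_i\le\gamma\le z\;.
\end{equation}
It also follows that, for almost every $t$, the conditional probability that $i$ is ready is
\begin{equation}
\label{rho}
\rho_i=\frac{-\dot z+\beta_i}{z_i}\;,\qquad0\le\beta_i\le-\dot z_*\;,
\end{equation}
where $\beta_i=\Pr_0(Y\cap U_t=\{i\},\,\sigma_i>t)$. The part $\beta_i/z_i$ is the probability that $i$ is ready and $i\in Y_i$.

Call $i\in U_t$ a \emph{hub} if $z_i<z/2$. By (\ref{masses}), a hub has $s_i>z/2\ge\gamma/2$, so there is at most one at any time.

\emph{Acyclicity requires ready vertices.} We claim that, when $U_t\ne\emptyset$,
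\begin{equation}
\label{claim}
\Pr(G\text{ acyclic}\mid{\cal F}_t)\le\e^{14}\max_{i\in U_t}\rho_i\;.
\end{equation}
Let each vertex of $U_t$ that is not ready select one of its remaining out-neighbors uniformly. Let $P_{ij}$ be the conditional probability that $i$ selects $j$. The matrix $P$ has zero diagonal and row sums $1-\rho_i$. If $G$ is acyclic, the selected edges form no loop. Selections are independent and only disjoint loops can coexist, so inclusion--exclusion gives this last event the probability $\det(I-P)$. This is the matrix-tree theorem \cite{Tutte48}. When all rows are identical, with self-loops counted as loops, the determinant equals the common value of $\rho_i$, a classical identity for random mappings \cite{Burtin80,Ross81}. We need a version that tolerates unequal rows.

For $j\in U_t$, let $w_j=\langle\one_{j\in Y}/|Y\cap U_t|\rangle_0$, so that $\sum_jw_j=\gamma\le z$. Deleting $i$ from a set that contains $j\ne i$ at most halves its size. Hence $P_{ij}\le2w_j/z_i$, which is at most $4w_j/z$ unless $i$ is the hub. Allowing for the hub's row, the numbers $v_j=\max_iP_{ij}$ satisfy $\sum_jv_j\le5$.

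If all $v_j>0$, then $P$ is similar to the matrix with entries $P_{ij}\sqrt{v_i/v_j}\le\sqrt{v_iv_j}$. Schur's inequality bounds the sum of squared moduli of the eigenvalues by that of the entries \cite{HJ}, so the eigenvalues of $P$ obey $\sum_k|\lambda_k|^2\le25$. If some $v_j$ vanish, increase them slightly and take a limit.

A nonnegative matrix has a real eigenvalue $\lambda_1$ between its least and greatest row sums \cite{HJ}. Thus $0\le1-\lambda_1\le\max_i\rho_i$. The other eigenvalues sum to $-\lambda_1$, because $P$ has zero trace. Using $|1-\lambda|^2\le\exp(-2\,{\rm Re}\,\lambda+|\lambda|^2)$, we find
\begin{equation}
\det(I-P)\le(1-\lambda_1)\,\e^{\lambda_1+25/2}\;,
\end{equation}
which proves (\ref{claim}).

\emph{Integrating over time.} Let $\theta$ and $\theta_*$ be the first times, possibly infinite, at which $z$ and $z_*$ reach $1/n$. From (\ref{rho}),
\begin{align}
\label{five}
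\max_i\rho_i\le{}&\one_{t<\theta}\frac{-2\dot z}{z}+\one_{t<\theta_*}\frac{-\dot z_*}{z_*}+\one_{t<\theta}\,\rho_{\rm hub}\nonumber\\
&+\one_{t\ge\theta}\sum_i\rho_i+\one_{t\ge\theta_*}\sum_i\frac{\beta_i}{z_i}\;,
\end{align}
where $i$ ranges over $U_t$, and $\rho_{\rm hub}=0$ if there is no hub. The first two terms integrate to at most $2\ln n$ and $\ln n$. Ready vertices are removed at unit rate, so the mean integral of each remaining term is a mean number of removals.

The third term counts removals of hubs before $\theta$. Each lowers $\gamma$ by $s_i>\gamma/2$, and requires $\gamma>z/2\ge1/(2n)$ beforehand. As $\gamma\le1$ never increases, there are at most $2+\log_2n$ of them.

The fourth term counts removals after $\theta$. Fix $i$ and consider the run in which $i$ is never removed. This run is independent of $(Y_i,\omega_i)$, and agrees with the true one until $i$ is removed. Given this run, vertex $i$ outlasts a finite $\theta$ with probability $z_i(\theta)\le z(\theta)=1/n$. Summing over $i$, the mean count is at most one.

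The fifth term counts removals after $\theta_*$ of vertices with $i\in Y_i$. In the same modified run, $i\in Y_i$ implies $\sigma_i=\sigma_*$. The probability for each $i$ is therefore at most $z_*(\theta_*)=1/n$, and the mean count is again at most one.

Combining (\ref{integral}), (\ref{claim}) and (\ref{five}) bounds the left side of (\ref{ballot}) by $\e^{14}(3\ln n+\log_2n+4)$, as required.

\section{Learning time in blind worlds}
\label{app:b}

\emph{Upper bound.} The obstacle to using (\ref{ballot}) is that words of different frequency have differently distributed candidate sets. We remove it by inspecting different words at slightly different times.

Let $x_b=(1+\delta)^b\phi_{\min}T$ for $b\ge0$. Let $A_b$ be the class of words with $x_b\le\phi_iT<x_{b+1}$, and $n_b$ its size. For $i\in A_b$, let $Z_i$ be the intersection of the sets sampled for word $i$ up to time $x_{b+1}/\phi_i$, or the set of all meanings if there are none. The number of such sets is Poisson with mean $x_{b+1}$. Thus the $Z_i$ are independent, and identically distributed within each class. The graph $H$ with edges $i\to j$ for $j\in Z_i\setminus\{i\}$ satisfies
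\begin{equation}
G_{(1+\delta)T}\subseteq H\subseteq G_T\;.
\end{equation}
By (\ref{delay}), the left side of (\ref{blind}) is at most $\langle D(H);H\text{ acyclic}\rangle$. Also $D(H)\le\sum_bD_b$, where $D_b$ is the largest path weight when only words in $A_b$ are counted.

Fix a nonempty class $A_b$ and condition on the sets $Z_j$ of all words outside it. For $i\in A_b$, let $Y_i$ consist of $Z_i\cap A_b$, together with the words of $A_b$ that can be reached from $Z_i\setminus A_b$ by a path lying outside $A_b$ until its last vertex. The map from $Z_i$ to $Y_i$ does not depend on $i$, so the $Y_i$ are independent and identically distributed.

The graph they define has an edge $i\to j$, for $j\ne i$, exactly when $H$ has a path from $i$ to $j$ whose interior avoids $A_b$. If $H$ is acyclic then so is this graph, and its heaviest path has weight at least $D_b$. All rates in the class are at least $x_b/T$, so (\ref{ballot}) gives
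\begin{equation}
\langle D_b;H\text{ acyclic}\rangle\le KT\,\frac{1+\ln n_b}{x_b}\;.
\end{equation}
By (\ref{expo}), $x_b>1$ and $n_b\le\e^{x_{b+1}}\le\e^{2x_b}$. Therefore
\begin{equation}
\langle D(H);H\text{ acyclic}\rangle\le KT\sum_{b\ge0}\min\Big\{3,\frac{2\ln W}{x_b}\Big\}\;.
\end{equation}
There are $O(\delta^{-1}\ln\ln W)$ terms with $x_b\le\ln W$, and the rest sum to $O(1/\delta)$. Alternatively, the whole sum is at most $4\ln W/(\delta x_0)$. These are the two bounds in (\ref{blind}). The bounds on $\Gamma$ follow from Markov's inequality with $T=t_R(\epsilon)$ and $\delta=1$, noting that $t_R(\epsilon)\ge ct_0$ for Zipf rates.

\emph{A world that attains the bound.} Take $B$ classes, labeled $b=B+1,\ldots,2B$. Class $b$ has $n_b=2^{4^b}$ words, each of rate $2\ln n_b$. (The unit of time does not affect $\Gamma$.) Choose $B$ as large as $W$ permits, so that $B\ge c\ln\ln W$, and give any leftover words the rate $2\ln W$.

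Independently, each word receives a \emph{companion} with probability $1/B$. The companion is found by picking one of the $B$ classes uniformly, and then the meaning of a uniform word in it. Every set sampled for the word consists of its companion alone, or is empty if it has none. This world is blind.

The companions form a loop with probability at most $\sum_{k\ge2}B^{-k}$. Some word is unheard at time $1$ with probability at most $W^{-1}+\sum_bn_b^{-1}$. Hence $t_R(\epsilon)\le1$ for large $W$.

We now look for words $i_1,\ldots,i_B$, with $i_k$ in class $B+k$, such that $i_k$ is not uttered during $(\frac{k-1}4,\frac k4]$ and, for $k>1$, has companion $i_{k-1}$. A word of class $b$ is silent for a quarter of a time unit with probability $n_b^{-1/2}$. So $i_1$ exists except with probability at most $\exp(-n_{B+1}^{1/2})$. Given a choice in class $b$, the words of class $b+1$ qualify independently. Since $n_{b+1}=n_b^4$, the mean number that do is
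\begin{equation}
n_{b+1}\cdot\frac1{B^2n_b}\cdot n_{b+1}^{-1/2}=\frac{n_b}{B^2}\;.
\end{equation}
This step fails with probability at most $\exp(-n_b/B^2)$, so the whole chain exists with probability tending to one.

Word $i_k$ cannot be learned before $i_{k-1}$, nor while it is silent. By induction it is unlearned at time $k/4$. Thus $t_P(2\epsilon)\ge B/4$ and $\Gamma\ge B/4$, completing the proof of (R2).

\section{Learning time in shared-scene worlds}
\label{app:c}

The edge $i\to j$ survives to time $t$ with probability $\e^{-r_{ij}t}$, where $r_{ij}$ is the total weight of the scenes that contain $i$ but not $j$. Put $d_{ij}=r_{ij}+r_{ji}$. Directly from this definition,
\begin{equation}
\label{geom}
r_{ik}\le r_{ij}+r_{jk}\;,\qquad\phi_j-\phi_i=d_{ij}-2r_{ij}\;.
\end{equation}
In particular $d$ obeys the triangle inequality, and we refer to it as a distance.

\emph{What a successful algorithm implies.} Choose the unit of time so that $T=1$, and note that (\ref{expo}) applies. The likelihood of a record of episodes is proportional to the product of their weights $\nu(S)$, provided the proposed lexicon places each word's meaning in its scene, and is zero otherwise. All consistent lexicons are thus equally probable. If $G_1$ has a loop of length two, exchanging its two meanings gives a second consistent lexicon. Any algorithm errs with probability at least $\frac12$ on such records, so such a loop exists with probability at most $\frac12$.

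The loop $(i,j)$ has probability $\e^{-d_{ij}}$, and loops on disjoint pairs are independent. Hence $d_{ij}\ge\ln2$ for all $i\ne j$, and $\sum\e^{-d_{ij}}\le\ln2<1$ over any family of disjoint pairs.

Take a maximal family of disjoint pairs at distance at most $2x$. It has at most $\e^{2x}$ members. Suppose an unpaired word has a neighbor within distance $x$. By maximality that neighbor is paired, and it is within distance $x$ of no other unpaired word. So at most $4\e^{2x}$ words have a neighbor within distance $x$, and at most $16\e^{4x}$ ordered pairs are that close. Therefore
\begin{equation}
\label{pairs}
\sum_{i\ne j}\e^{-12d_{ij}}\le\int_{\ln2}^\infty12\,\e^{-12x}\cdot16\,\e^{4x}\,\dd x<0.1\;.
\end{equation}

\emph{Upper bound.} We apply (\ref{delay}) at $t=48$. Call word $i$ \emph{common} if $\phi_i\ge(C+1)^2$, which implies $(C+1)^{2C+1}\le\e^{\phi_i}$. Let $N_i$ consist of $i$ and all $j$ with $r_{ij}\le\phi_i/2$. Each such $j$ is in at least half the contexts of $i$, so $|N_i|\le2C+1$. Consider the following properties of the history and the weights.
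\begin{enumerate}
\item[(a)] $\tau_0\le3$, and $\omega_i\le3$ for all $i$.
\item[(b)] Every edge $i\to j$ of $G_{48}$ has $r_{ij}<d_{ij}/4$.
\item[(c)] $\phi_j\omega_j\le12d_{ij}$ for all $i\ne j$.
\item[(d)] $\sum_{j\in N_i}\phi_j\omega_j\le10\phi_i$ for all common $i$.
\item[(e)] No path of $G_{48}$ that starts at a common word $i$ leaves $N_i$.
\end{enumerate}
By (\ref{expo}), property (a) fails with probability at most $2(0.29)^3<0.05$. By (\ref{pairs}), each of (b) and (c) fails with probability below $0.1$. Since $\langle\e^{\phi_j\omega_j/2}\rangle=2$, property (d) fails for a given $i$ with probability at most $2^{2C+1}\e^{-5\phi_i}\le\e^{-4\phi_i}$. These terms sum to less than $0.01$.

For (e), cut an offending path at its first exit from $N_i$. It then has at most $2C+1$ edges, and by (\ref{geom}) their rates sum to more than $\phi_i/2$. If $\tau_0\le3$, all out-degrees in $G_3$ are at most $C$, so $G_3$ contains at most $(C+1)^{2C+1}\le\e^{\phi_i}$ such paths from $i$. The edges of a path leave distinct words and decay independently. Each path thus survives until time $48$ with probability at most $\e^{-45\phi_i/2}$. The probability that $\tau_0\le3$ and (e) fails is at most $\sum_i\e^{-21\phi_i}<0.01$.

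All five properties therefore hold with probability above $\frac12$. Assume that they do. By (b) and (\ref{geom}), every edge has $\phi_j-\phi_i>d_{ij}/2$. Rates increase along paths, so $G_{48}$ is acyclic. By (c), each edge $i\to j$ also has
\begin{equation}
\omega_j\le24\,\frac{\phi_j-\phi_i}{\phi_j}\le24\ln\frac{\phi_j}{\phi_i}\;.
\end{equation}
This telescopes along a path. Since all rates exceed $1$, the part before the first common word has weight at most $3+48\ln(C+1)$. The remainder starts at a common word $i$, stays in $N_i$, and has all rates at least $\phi_i$. By (d), its weight is at most $10$.

We conclude that $\tau_P\le61+48\ln(C+1)$ with probability at least $\frac12$. Shared-scene worlds are memoryless, so (\ref{restart}) gives (\ref{scene}).

\emph{A world that attains the bound.} Return to the Zipf rates $\phi_i=1/(\mu i)$, and put
\begin{gather}
N=\big\lfloor\min(C^{1/2},W^{1/4})\big\rfloor\;,\nonumber\\
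m=\lceil\ln W\rceil\;,\qquad g=\frac{90\ln N}{t_0}\;.
\end{gather}
For $k=m,\ldots,N$, let layer $k$ consist of $N$ words whose rates have the form $\phi_i=(k+p_i)g$ with $\frac13\le p_i\le\frac23$. Such words exist for large $W$. The admissible ranks $i$ are at most $1/(\mu gm)\le W$, and fill an interval of length at least
\begin{equation}
\frac1{3\mu g(N+1)^2}\ge\frac W{270(N+1)^2}\ge N+1\;.
\end{equation}

For each $k=0,\ldots,N$, add to $\nu$ the weight $g$ times the distribution of the following random scene. It contains every meaning in the layers above $k$ and, if $k\ge m$, each meaning $i$ of layer $k$ independently with probability $p_i$. Empty scenes produce no utterance. Each word outside the layers occurs alone, with $\nu(\{i\})=\phi_i$. A word in layer $k$ then has total rate $kg+p_ig$, as required. No scene has more than $N^2\le C$ members.

Once all words have been heard, edges can only join words in the layers. If $j\ne i$ is in the same layer as $i$ or a lower one, then $r_{ij}\ge g/9$. Some edge of this kind survives to time $t_0/2$ with probability at most $N^4\e^{-gt_0/18}=1/N$. All other edges point to higher layers and form no loop. As $\tau_0>t_0/2$ with probability tending to one, the first part of (\ref{sceneex}) follows.

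Every context of a word in layer $k<N$ includes all of layer $k+1$. The prospective learner must therefore hear each word of layer $k$ after completing layer $k+1$. So $\tau_P$ stochastically dominates $\sum_{k=m}^NM_k$, where the $M_k$ are independent and $M_k$ is the maximum of $N$ independent exponentials of rate $(k+1)g$. This maximum has mean at least $\ln N/[(k+1)g]$ and variance at most $2/[(k+1)g]^2$. The sum thus has standard deviation $O(1/g)=o(t_0)$, and mean at least
\begin{equation}
\frac{t_0}{90}\ln\frac{N+2}{m+1}\ge\Big(\frac1{600}-o(1)\Big)t_0\ln C\;.
\end{equation}
Here we used $\ln(m+1)\le(\frac25+o(1))\ln N$ and $\ln N\ge(\frac14-o(1))\ln C$, both of which follow from $(\ln W)^5\le C\le W$. Chebyshev's inequality now gives the second part of (\ref{sceneex}), completing the proof of (R3).

\end{document}
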